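# AnnealImpute: A Near-Sharp Threshold for Imputation in Cyclic Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood-based causal discovery from incomplete data must draw the missing values from their conditional distribution. For nonlinear systems with feedback, current methods do so without any guarantee on running time. We determine when this step is tractable. Consider a contractive structural equation model on $K$ variables that is linear up to an arbitrary $\beta$-Lipschitz term, and whose variables are recorded with Gaussian noise of relative size $\tau\ge K^{-1/2}$. For data missing completely at random, imputation with small total variation error takes polynomial time if $\beta\lesssim\tau/\log^2K$. If $\beta\gg\tau\log^3K$, every algorithm needs superpolynomially many evaluations of the model. The upper bound requires no smoothness, sparsity, log-concavity or warm start. It extends to logistic mechanisms for data *missing not at random*, including self-censoring, when $\beta\lesssim\tau^4/\log^2K$. Without measurement noise, feedback makes imputation intractable even when the nonlinearity vanishes polynomially in $K$.

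## 1 Introduction

Feedback loops and missing measurements often occur together, notably in gene perturbation experiments. Feedback can be handled by taking the structural equations to be a contraction. The equilibrium is then unique and easy to simulate, and its density is that of a residual flow (Behrmann et al., 2019; Sethuraman et al., 2023). Missing values can be handled by expectation-maximization (EM), as in MissDAG (Gao et al., 2022). MissNODAG (Sethuraman, Nabi and Fekri, 2026) combines the two and allows data missing not at random (MNAR). Related likelihood methods treat measurement noise (Sethuraman and Fekri, 2026) and causal flows with incomplete data (Hoang et al., 2026).

The E-step of such a method conditions a high-dimensional nonlinear model on some of its coordinates. MissNODAG uses rejection sampling, which its authors identify as a main computational bottleneck. Acceptance probabilities multiply over independent subsystems, so this approach generally has exponential cost. Contractivity makes simulation and intervention easy, but whether it helps with conditioning has remained unclear.

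General conditional sampling is hard. Whang et al. (2021) prove worst-case hardness for coupling flows, and Gupta et al. (2024) prove average-case hardness for a mixture of well-separated Gaussians. Neither result concerns contractive models, whose laws satisfy a dimension-free Poincaré inequality.

Positive results mostly rest on curvature. They assume log-concavity of the prior, either globally or on a ball located by an extra measurement (Xun et al., 2025), of a transformed posterior (Bruna and Han, 2024), or of the posterior near a given starting point (Nickl and Wang, 2024). Annealing analyses based on weak Poincaré inequalities go further for specific spin glasses (Huang et al., 2024; Hou et al., 2026). A Lipschitz bound, however, says nothing about curvature. Take $K/2$ independent pairs $X_2=\beta r\sin(X_1/r)+\epsilon_2$ with $r\ll\beta$. The log-density is locally concave only on a set of exponentially small probability.

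**Contributions.** We show that the cost of imputation is governed by the ratio of nonlinearity to measurement noise.

1. We give a sampler, AnnealImpute, that runs in polynomial time for every cyclic graph and every Lipschitz nonlinearity with $\beta\lesssim\tau/\log^2K$. It handles logistic MNAR mechanisms when $\beta\lesssim\tau^4/\log^2K$. To our knowledge, this is the first total variation guarantee for arbitrary Lipschitz perturbations of inverse polylogarithmic size.
2. We prove an unconditional lower bound that matches the first condition up to logarithmic factors. It also applies at $\tau=0$, which is the model class of MissNODAG.

The main new tool is a dimension-free spectral estimate for posterior Langevin dynamics that uses only first derivatives of the model. It comes from expanding in Hermite polynomials of the measurement noise.

Section 2 sets up the problem. Section 3 presents the sampler and its guarantee, and Section 4 gives the lower bound. Section 5 discusses limitations. The proofs are in the appendix.

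## 2 Problem Setup

**Structural Causal Model.** Let $X\in\mathbb R^K$ solve
$$X=F(X)+\epsilon ,\tag{1}$$
where $F_k$ depends on the parents of $X_k$ in a possibly cyclic graph without self-loops. The $\epsilon_k$ are independent Gaussians with standard deviations $\sigma_k$. We choose units so that $0\le\sigma_k\le1$.

**Assumption 1.** $F(x)=Bx+H(x)$, where $H$ is $\beta$-Lipschitz in the Euclidean norm and $\|B\|+\beta\le L<1$.

Every contraction has this form, with $B=0$. The parameter $\beta$ corresponds to the degree of nonlinearity varied in the MissNODAG experiments. A hard intervention sets some components of $F$ to zero, which preserves Assumption 1. Our results therefore apply to each experiment with constant or Gaussian assigned values.

Write $\epsilon=\mathbb E\epsilon+\operatorname{diag}(\sigma)\xi$ with $\xi$ standard Gaussian, and take the equilibrium at $\xi=0$ as the origin. The map $\xi\mapsto X$ is $(1-L)^{-1}$-Lipschitz and is computed by fixed-point iteration. Since $X=(I-B)^{-1}(\epsilon+H(X))$,
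$$X=A_0\xi+G(\xi),\qquad \|A_0\|\le\frac1{1-L},\qquad \operatorname{Lip}G\le\beta':=\frac{\beta}{(1-L)^2}.\tag{2}$$
The upper bound uses only (2), so it holds for any generative model of this form.

**Missing Data Model.** The measured vector is $Z=X+\tau\eta$, where $\eta$ is an independent standard Gaussian and $0\le\tau\le1$. Let $R_k=1$ if $Z_k$ is recorded and $R_k=0$ otherwise. Let $\Gamma=\{k:R_k=1\}$, with complement $\Omega$. One sample consists of $(R,Z_\Gamma)$.

**Assumption 2.** The missingness mechanism is of one of two types.

- **(a)** *Missing completely at random.* $R$ is independent of $(X,Z)$. In this case put $Q=1$.
- **(b)** *Logistic MNAR.* In some ordering of the indicators,
$$P(R_k=0\mid X,Z,R_{<k})=\operatorname{expit}(w_k^\top Z+v_k^\top R_{<k}+b_k).$$
Moreover, $|w_k|\le Q$ and $\mathbb E\big[1/\min_rP(R_k=r\mid Z,R_{<k})\big]\le Q$ for all $k$.

Case (b) is the parametric family of MissNODAG, with self-censoring and colluders allowed. Its positivity condition concerns one indicator at a time, so complete cases may be exponentially rare.

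**Definition 3.** An *$\alpha$-imputer* receives $(R,Z_\Gamma)$ and outputs $(\hat X,\hat Z)$ with
$$\mathbb E\,\mathrm{TV}\Big(\operatorname{law}(\hat X,\hat Z\mid R,Z_\Gamma),\ \operatorname{law}(X,Z\mid R,Z_\Gamma)\Big)\le\alpha .$$
The expectation is over a sample from the model. The imputer knows $B$, the noise laws and the mechanism, and it may evaluate $F$.

## 3 The AnnealImpute Framework

### 3.1 Guarantee

**Theorem 4.** *For every $L<1$ there is $c>0$ with the following property. Let Assumptions 1 and 2 hold, let $\tau,\alpha\in(0,1]$, and put $\Delta=2KQ/(\alpha\tau)$. Suppose that*
$$\beta\le\frac{c\,\tau}{\log^2\Delta}\quad\text{in case (a)},\qquad\qquad \beta\le\frac{c\,\tau^4}{\log^2\Delta}\quad\text{in case (b)}.$$
*Then there is an $\alpha$-imputer that uses $\operatorname{poly}(\Delta)$ evaluations of $F$, random draws and real arithmetic operations.*

The proof is in Appendix B.4. In case (a), the analyst can add the noise to exactly recorded data. The theorem then provides the E-step for the likelihood of the perturbed data.

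### 3.2 The Overall Procedure

Let $\Xi$ be a latent vector, and reveal the data in pieces $O_1,\dots,O_N$ with conditional densities $p_i(o\mid\Xi,O_{<i})$. The basic routine combines annealing with importance resampling (Rubin, 1987).

> **Algorithm 1: Anneal**
>
> 1. Draw $\Xi$ from its prior.
> 2. For $i=1,\dots,N$:
>    - *Move.* From $\Xi$, run a Markov chain that preserves $\operatorname{law}(\Xi\mid O_{<i})$, and collect states $\Xi_1,\dots,\Xi_M$.
>    - *Select.* Set $\Xi=\Xi_k$ with probability proportional to $p_i(O_i\mid\Xi_k,O_{<i})$.
> 3. Return $\Xi$.

AnnealImpute uses this routine at two levels. It introduces an *anchor* $\Theta$, which contains a noisy copy of $\xi$. Given the anchor, the measurements carry only a weak signal about $\xi$, and the inner level samples $\xi$. The outer level moves the anchor by Langevin dynamics, with gradients estimated from inner samples.

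Auxiliary Gaussian variables of this kind appear in Bauerschmidt and Bodineau (2019). Revealing Gaussian data gradually is a form of stochastic localization (Eldan, 2013).

### 3.3 Computational Details of the E-step

#### 3.3.1 Sampling Given the Anchor

The following proposition is the core of the analysis.

**Proposition 5.** *Let $\ell\ge1$ be an integer, $a=1/(8\sqrt\ell)$ and $0<\gamma\le1/2$. Let $z\in\mathbb R^n$ and $\eta\in\mathbb R^m$ be independent standard Gaussians, and let*
$$y=\Phi(z)+\eta,\qquad \Phi(z)=Az+\Psi(z),\qquad \|A\|\le a,\qquad \operatorname{Lip}\Psi\le a\gamma^2/40 .$$
*Assume that $\Psi$ has bounded derivatives of every positive order, and put $\Sigma=(I+A^\top A)^{-1}$.*

1. *For $\alpha'\ge20ne^{-\ell/2}$, one can sample $\operatorname{law}(z\mid y)$ with expected total variation error $\alpha'$, in time polynomial in $n$, $m$, $1/\alpha'$ and $\sup\|\nabla^2\Psi\|$.*
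2. *Let $f$ be smooth and vector-valued, with $\|\nabla f(z)\Sigma^{1/2}\|\le r$ for all $z$. With probability at least $1-10ne^{-\ell/2}/\gamma$,*
$$\operatorname{Cov}(f(z)\mid y)\preceq(1+3\gamma)r^2I .$$

Second derivatives enter only the running time, and only polynomially. Smoothing at an inverse polynomial scale therefore removes the regularity assumption. Part 2 nearly recovers the covariance bound of the linear model, although the posterior need not be log-concave at any typical point.

#### 3.3.2 Moving the Anchor

Part 2 implies that the smoothed variable $\Theta$ does have a log-concave density at typical points. This alone does not give mixing, since a mixture of distant Gaussians has the same property. The next result excludes such splitting when the data arrive gradually.

For a density $\nu$, the Langevin diffusion is $dx_t=\nabla\log\nu(x_t)\,dt+\sqrt2\,dW_t$.

**Proposition 6.** *Let $\nu_i=\operatorname{law}(\Theta\mid O_{\le i})$ have smooth positive densities and Langevin semigroups $P^i_t$, for $0\le i\le N$. Put $h_i=\nu_i/\nu_{i-1}$. Suppose that, for some $\Lambda\ge1$, some $0<\delta<1$ and all $i$:*

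- *(C1) $\|\nabla^2\log\nu_i\|\le\Lambda$ everywhere;*
- *(C2) $-\nabla^2\log\nu_i(\Theta)\succeq\Lambda^{-1}I$ with probability at least $1-\delta$;*
- *(C3) $\mathbb E\int(h_i^2+h_i^{-1})\,d\nu_{i-1}\le\Lambda$;*
- *(C4) $\inf_c\int|f-c|\,d\nu_0\le\Lambda\int|\nabla f|\,d\nu_0$ for all Lipschitz $f$.*

*Then, with $s=1+\Lambda\log(1/\delta)$, every $i$ satisfies*
$$\mathbb E\sup_{0\le f\le1}\|P^i_sf-\nu_i(f)\|_{L^1(\nu_i)}\le100\,Ns\Lambda^3\delta^{1/4}.$$

#### 3.3.3 Missingness Mechanism

In case (a), the anchor has fine resolution only in the directions that the data determine well. This gives the condition $\beta\lesssim\tau/\log^2\Delta$. In case (b), the pattern depends on the data, so we use one anchor for all patterns and include $Z$ in it. Each logistic factor is then log-concave in the anchor. The price is a higher power of $\tau$.

## 4 Hardness of Imputation

**Theorem 7.** *Fix $L,\rho\in(0,1)$. Let $0<\beta\le L/2$, let $n$ be larger than a constant depending on $L$ and $\rho$, and suppose that*
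$$150\,n^3\tau\le\beta,\qquad 3n\le\beta\sqrt K .$$
*Let $\sigma_k=1$ for all $k$, and let each variable be missing independently with probability $\rho$. An algorithm that is a $\frac12$-imputer for every $F$ satisfying Assumption 1 needs at least $2^n/3$ evaluations of $F$ in the worst case.*

*If one-way functions exist and $n\ge K^{\Omega(1)}$, there is no polynomial-time $\frac12$-imputer even when $F$ is given by a polynomial-time program.*

The proof is in Appendix B.5. For $\tau\ge K^{-1/2}$, the bound is superpolynomial as soon as $\beta/(\tau\log^3K)\to\infty$. Together with Theorem 4, this places the threshold in case (a) at $\beta\approx\tau$, up to logarithmic factors. For $\tau=0$, the bound is $2^{\Omega(\beta\sqrt K)}$.

Reducing function inversion to conditioning follows Gupta et al. (2024). The difficulty here is that a Lipschitz image of a Gaussian has no separated modes in which to store bits. We store them in the Jacobian determinant of a two-cycle. An oscillation of amplitude $\beta\delta$ and wavelength $\delta$ changes this determinant by order $\beta$, however small $\delta$ is. Measurement noise of size $\tau$ erases the signal only when $\delta\ll\tau$.

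## 5 Discussion

We have located, up to logarithmic factors, the boundary between tractable and intractable imputation in contractive models with data missing completely at random. Contractivity alone does not make the E-step feasible. Measurement noise that dominates the nonlinearity does, whatever the graph and however rough the mechanisms.

The results have three main limitations.

- For MNAR data the powers $\tau^4$ and $\tau$ do not match.
- The guarantee is an average over data from the model used for imputation. By Cauchy–Schwarz, data at $\chi^2$-divergence $\chi^2$ from that model incur error at most $\sqrt{(1+\chi^2)\alpha}$. We prove nothing about EM iterates far from the truth, or about global convergence of EM.
- The constant $c$ is small and the polynomial has high degree. The sampler establishes tractability and is not a practical implementation.

Open questions include (1) the correct power of $\tau$ under MNAR, (2) whether the logarithms in Theorem 4 can be removed, and (3) whether weakly nonlinear acyclic models remain tractable at $\tau=0$.

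# Appendix

Appendix A lists the notation, and Appendix B contains the proofs.

## A Glossary

| Symbol | Definition | Symbol | Definition |
|---|---|---|---|
| $X,Z$ | True and measured variables | $\xi,\eta$ | Standardized exogenous and measurement noise |
| $\beta,\tau$ | Nonlinearity, measurement noise level | $\Gamma,\Omega$ | Recorded and missing indices |
| $\alpha$ | Target accuracy | $\Theta$ | Anchor |
| $O_i$ | $i$-th piece of data | $\nu_i$ | Law of $\Theta$ given $O_{\le i}$ |
| $\lvert\cdot\rvert$ | Euclidean norm | $\lVert\cdot\rVert$ | Operator norm of a matrix, $L^2$ norm of a function |

## B Theory

### B.1 Error of the Annealing Routine

Let $\pi_i=\operatorname{law}(\Xi\mid O_{\le i})$ and $w_i=d\pi_i/d\pi_{i-1}$.

**Lemma B.1.** *Fix the data, and suppose that each of $\Xi_1,\dots,\Xi_M$ has law $\pi_{i-1}$. The law of the selected state is within total variation $\mathbb E|\bar w-1|$ of $\pi_i$, where $\bar w=M^{-1}\sum_kw_i(\Xi_k)$.*

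*Proof.* For $|f|\le1$, put $\hat f=\sum_kw_i(\Xi_k)f(\Xi_k)/\sum_kw_i(\Xi_k)$. The mean of $f$ at the selected state is $\mathbb E\hat f$, whereas $\pi_i(f)=\mathbb E[\bar w\hat f]$. The claim follows from $|\hat f|\le1$. ∎

Each round is a Markov kernel depending on $O_{\le i}$. The errors of the rounds therefore add, and each may be computed assuming an exact input. In particular, we only need to simulate *stationary* Langevin diffusions.

We use the Euler scheme with step $h$ and a randomized estimate $\hat g$ of $\nabla\log\nu$. By Girsanov's theorem with localization, as in Chen et al. (2023), the KL divergence of the exact path law on $[0,T]$ from the simulated one is at most
$$\frac14\int_0^T\mathbb E\big|\hat g(x_{h\lfloor t/h\rfloor})-\nabla\log\nu(x_t)\big|^2dt .\tag{3}$$
The expectation is along the exact stationary diffusion.

In every use below, $\|\nabla^2\log\nu(x)\|$ is at most a polynomial factor times $1+|x|+|y|$. Also, $x_0$, $y$ and $\nabla\log\nu(x_0)$ have polynomially bounded moments of each fixed order. Averaged over the data, (3) is then at most $T(\operatorname{poly}\cdot h+\mathrm{MSE})$, where MSE is the mean squared error of $\hat g$ under the model. Inverse polynomial $h$ and MSE thus make the simulation error as small as required.

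### B.2 Proof of Proposition 5

#### B.2.1 Background

We work in $L^2$ of the Gaussian pair $(z,\eta)$. Let $\mathsf P_k$ project onto Hermite degree $k$ in $\eta$, with arbitrary dependence on $z$. Thus $\mathsf P_0$ projects onto functions of $z$.

Write $\partial=\nabla_\eta$. This operator maps degree $k+1$ to degree $k$ with norm $\sqrt{k+1}$. Its adjoint $\partial^*$ maps degree $k$ to degree $k+1$ with the same norm. Multiplication by a function of $z$ preserves degrees.

The gradient in $z$ *at fixed $y$* is
$$V=\nabla_z-\nabla\Phi(z)^\top\partial,\qquad \|\nabla\Phi\|\le2a .$$
It annihilates functions of $y$. For each fixed $y$, the operator $-V^*V$ acts as the Langevin generator of $\operatorname{law}(z\mid y)$.

Derivatives are taken in the sense of distributions. The coefficients of $V$ are smooth and bounded, so cutoff and mollification show that $C_c^\infty$ is a core for $V$ and $V^*$. Testing against Hermite polynomials, again by cutoff, justifies the degree-by-degree identities below.

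#### B.2.2 Relaxation of functions of the signal

**Lemma B.2.** *If $\mathbb E[\psi\mid y]=0$, then $\|\mathsf P_0\psi\|\le2\|V\psi\|+3^{-\ell}\|\psi\|$.*

*Proof.* Fix $k<\ell$ and let $f=\mathsf P_{\le k}\psi$. For a polynomial $q$ of degree at most $k$, the function $q(y)=q(\Phi(z)+\eta)$ has degree at most $k$ in $\eta$. Hence $\langle f,q(y)\rangle=\langle\psi,q(y)\rangle=0$.

The map $q\mapsto\mathbb E_z\,q(\Phi(z)+\cdot)$ preserves leading terms, so it is a bijection of the polynomials of degree at most $k$. We may therefore choose $q$ so that $g=f-q(y)$ has mean zero in $z$ for every $\eta$. The Gaussian Poincaré inequality and $2a\sqrt\ell=\frac14$ give
$$\|g\|\le\|\nabla_zg\|\le\|Vg\|+\tfrac14\|g\| .$$
Since $Vg=Vf$ and $f\perp q(y)$, we obtain $\|f\|\le\|g\|\le\frac43\|Vf\|$.

Finally, $Vf=\mathsf P_{\le k}V\psi+\nabla\Phi^\top\partial\,\mathsf P_{k+1}\psi$. Therefore
$$\|\mathsf P_{\le k}\psi\|\le\tfrac43\|V\psi\|+\tfrac13\|\mathsf P_{\le k+1}\psi\| .$$
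Iterating over $k=0,\dots,\ell-1$ proves the claim. ∎

*Proof of part 1.* Let $\varphi$ be a function of $z$, and put $\psi=e^{-sV^*V}(\varphi-\mathbb E[\varphi\mid y])$. The spectral theorem gives $\|V\psi\|^2\le\|\varphi\|^2/(2es)$. By Lemma B.2, the stationary posterior diffusion satisfies
$$\mathbb E\operatorname{Cov}\big(\varphi(z_0),\varphi(z_s)\mid y\big)=\langle\varphi,\mathsf P_0\psi\rangle\le(s^{-1/2}+3^{-\ell})\|\varphi\|^2 .\tag{4}$$

Translate so that $\Phi(0)=0$, and let $N=4n$. Using a Brownian bridge, split $y$ into increments $O_i\sim\mathcal N(\Phi(z)/N,I/N)$ that are independent given $z$. The first $i$ increments are equivalent to one observation of $\sqrt{i/N}\,\Phi(z)$ in unit noise. Hence (4) holds at every stage.

Run Algorithm 1, collecting the diffusion at intervals of length $s$. The likelihood of $O_i=o$ relative to $\mathcal N(0,I/N)$ is
$$\varphi_o(z)=\exp\big(o^\top\Phi(z)-|\Phi(z)|^2/(2N)\big).$$
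The predictive density of $O_i$ relative to the same law is $\mathbb E[\varphi_o\mid O_{<i}]$, which cancels the normalizer of $w_i$. The expected error in Lemma B.1 therefore equals
$$\mathbb E\Big|M^{-1}\textstyle\sum_k\varphi_o(z_k)-\mathbb E[\varphi_o\mid O_{<i}]\Big| ,$$
where $o\sim\mathcal N(0,I/N)$ is *independent* of everything else.

We have $\mathbb E_o\|\varphi_o\|^2=\mathbb Ee^{|\Phi(z)|^2/N}\le2$. By (4), the error is at most $[2(M^{-1}+s^{-1/2}+3^{-\ell})]^{1/2}$. Sum over the $4n$ rounds, choose polynomial $M$ and $s$, and apply (3). ∎

#### B.2.3 A curvature bound from first derivatives

Let $\hat V=\Sigma^{1/2}V$ and $\mathcal L=\hat V^*\hat V$. Let $\Pi$ be the spectral projection of $\mathcal L$ onto $[0,1-\gamma]$. The next proof combines the Laplacian on vector fields of Helffer and Sjöstrand (1994) with the exponential weights of Combes and Thomas (1973). We apply the weights to the Hermite degree.

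**Lemma B.3.** *If $\psi=\Pi\psi$, then $\|\mathsf P_0\mathcal L\psi\|\le2e^{-\ell}\|\psi\|$.*

*Proof.* **Step 1: the linear model.** For a vector field $u$, define
$$\mathcal Du=\big(\hat V^*u,\ (\hat V_iu_j-\hat V_ju_i)_{i<j}\big).$$
The $\hat V_i$ commute, because they have constant coefficients in the coordinates $(z,y)$. Hence $\mathcal D\hat V\psi=(\mathcal L\psi,0)$.

Let $\hat V^0$ and $\mathcal D^0$ be the operators for $\Psi=0$. The rows of $\Sigma^{1/2}(I,-A^\top)$ are orthonormal, so $\hat V^0$ is the gradient along $n$ standard Gaussian coordinates. Gaussian integration by parts gives
$$\|(\hat V^0)^*u\|^2=\|u\|^2+\sum_{i,j}\langle\hat V^0_iu_j,\hat V^0_ju_i\rangle .$$
Adding the second component of $\mathcal D^0u$ cancels the last sum:
$$\|\mathcal D^0u\|^2=\|u\|^2+\sum_{i,j}\|\hat V^0_iu_j\|^2\ge\|u\|^2 .\tag{5}$$
This holds for polynomial $u$. By expansion in total Hermite degree, it holds whenever $u$ and $\mathcal D^0u$ are in $L^2$.

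**Step 2: weights.** Put $\kappa=\gamma/11$ and $D=\lceil121\ell/\gamma^2\rceil$, and define
$$\mathsf W=\sum_k\omega_k\mathsf P_k,\qquad \omega_k=\big(e^{-k\ell/D}-e^{-\ell}\big)_+ .$$
The range of $\mathsf W$ has degree less than $D$.

With $E=\nabla\Psi\,\Sigma^{1/2}$, the two components of $(\mathcal D^0-\mathcal D)u$ are $\partial^*(Eu)$ and the antisymmetrization of $E^\top\partial u$. Consequently
$$\|(\mathcal D-\mathcal D^0)\mathsf Wu\|\le\sqrt{3D}\,\operatorname{Lip}\Psi\;\|\mathsf Wu\|\le\kappa\|\mathsf Wu\| .\tag{6}$$

Let $\mathcal T$ be any of $\hat V$, $\hat V^*$ and $\mathcal D$. Its terms involving $\nabla_z$ or $\nabla_z^*$ commute with $\mathsf W$. The other terms shift the degree by one. Between degrees $k$ and $k+1$ they have norm at most $2a\sqrt{k+1}$, or $\sqrt2$ times this for the antisymmetrized term.

For $k<D$ we have $0\le\omega_k-\omega_{k+1}\le(2\ell/D)(\omega_{k+1}+e^{-\ell})$, and for $k\ge D$ the difference vanishes. Since $4a\sqrt D\cdot2\ell/D=\sqrt{\ell/D}\le\kappa$,
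$$\|(\mathcal T\mathsf W-\mathsf W\mathcal T)f\|\le\kappa\big(\|\mathsf Wf\|+e^{-\ell}\|f\|\big).\tag{7}$$

**Step 3: two opposing bounds.** Let $x_1$ and $x_2$ be the suprema of $\|\mathsf W\hat V\psi\|$ and $\|\mathsf W\mathcal L\psi\|$ over unit vectors $\psi$ in the range of $\Pi$. Put $x=\max(x_1,x_2)\le1$, and suppose that $x\ge e^{-\ell}$. For such a $\psi$, write $u=\hat V\psi$ and $g=\mathcal L\psi$. Both have norm at most one.

By (5), (6) and (7),
$$\|\mathsf Wu\|\le\|\mathcal D^0\mathsf Wu\|\le\|\mathsf W\mathcal Du\|+3\kappa x=\|\mathsf Wg\|+3\kappa x .$$
Hence $x_2\ge(1-3\kappa)x$.

On the other hand, $g$ lies in the range of $\Pi$ and $\|g\|\le1-\gamma$, so $\|\mathsf W\hat Vg\|\le(1-\gamma)x$. Applying (7) twice gives
$$\|\mathsf Wg\|^2=\langle\mathsf Wg,\mathsf W\hat V^*u\rangle\le\langle\mathsf W\hat Vg,\mathsf Wu\rangle+4\kappa x^2\le(1-\gamma+4\kappa)x^2 .$$

Together these give $(1-3\kappa)^2\le1-\gamma+4\kappa$, and so $\gamma\le10\kappa$. This contradicts $\kappa=\gamma/11$. Therefore $x<e^{-\ell}$, and the lemma follows from $\omega_0\ge\frac12$. ∎

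*Proof of part 2.* Center $f$. The Gaussian Poincaré inequality gives $\|f\|^2\le2nr^2$. Let $\psi=\Pi(f-\mathbb E[f\mid y])$, componentwise. By Lemma B.3,
$$\|V\psi\|^2\le2\|\hat V\psi\|^2=2\langle f,\mathsf P_0\mathcal L\psi\rangle\le4e^{-\ell}\|f\|^2 .$$
By Lemma B.2,
$$\|\psi\|^2=\langle f,\mathsf P_0\psi\rangle\le5e^{-\ell/2}\|f\|^2\le10nr^2e^{-\ell/2}.$$

The projection $\Pi$ acts separately for each $y$. Splitting the spectrum at $1-\gamma$, we obtain, simultaneously for all unit vectors $v$,
$$\operatorname{Var}(v^\top f\mid y)\le\frac{\mathbb E[|\hat V(v^\top f)|^2\mid y]}{1-\gamma}+\mathbb E[|\psi|^2\mid y]\le(1+2\gamma)r^2+\mathbb E[|\psi|^2\mid y].$$
By Markov's inequality, the last term exceeds $\gamma r^2$ with probability at most $10ne^{-\ell/2}/\gamma$. ∎

### B.3 Proof of Proposition 6

For a set $C$ and a smooth positive probability density $\nu$, write
$$\operatorname{dev}_{C,\nu}(f)=\inf_c\int_C|f-c|\,d\nu,\qquad I_\nu(f)=\int|\nabla f|\,d\nu .$$
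The next lemma is a continuous form of expander pruning (compare Saranurak and Wang, 2019).

**Lemma B.4.** *Suppose that $\operatorname{dev}_{C,\nu}(f)\le c_0I_\nu(f)+d$ for all Lipschitz $f$ with values in $[0,1]$. Then there is $C'\subseteq C$ with $\nu(C\setminus C')\le8d$ such that $\operatorname{dev}_{C',\nu}(f)\le2c_0I_\nu(f)$ for all such $f$.*

*Proof.* If $\nu(C)\le8d$, take $C'=\emptyset$. Otherwise let $\operatorname{Per}$ denote the $\nu$-weighted perimeter. Approximating indicators by Lipschitz functions gives
$$\min\{\nu(C\cap S),\nu(C\setminus S)\}\le c_0\operatorname{Per}(S)+d .\tag{8}$$

Let $S^*$ maximize $\nu(C\cap S)-2c_0\operatorname{Per}(S)$ subject to $\nu(C\cap S)\le\nu(C)/2$. A maximizer exists because sets of locally bounded perimeter are compact in $L^1_{\mathrm{loc}}$ and perimeter is lower semicontinuous (Ambrosio et al., 2000, Chapter 3). The maximum is nonnegative, so (8) gives $\nu(C\cap S^*)\le2d$. Put $C'=C\setminus S^*$.

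We claim that $\nu(C'\cap S)\le2c_0\operatorname{Per}(S)$ whenever $\nu(C'\cap S)\le\nu(C'\setminus S)$.

- If $\nu(C'\cap S)>2d$, this follows from (8).
- Otherwise $S\cup S^*$ satisfies the constraint. The claim then follows from maximality and $\operatorname{Per}(S\cup S^*)\le\operatorname{Per}(S)+\operatorname{Per}(S^*)$.

Apply the claim to the level sets of $f$ on each side of its median on $C'$. The coarea formula completes the proof. ∎

*Proof of Proposition 6.* **Step 1: two semigroup bounds.** Under (C1), the reverse local Poincaré inequality (Bakry et al., 2014, Theorem 4.7.2) gives
$$|\nabla P^i_tf|^2\le\frac{\Lambda}{1-e^{-2\Lambda t}}\|f\|_\infty^2\le\Big(\Lambda+\frac1{2t}\Big)\|f\|_\infty^2 .\tag{9}$$
Following Ledoux (1994), for $|g|\le1$ write $\int g(f-P^i_sf)\,d\nu_i=\int_0^s\!\int\nabla P^i_tg\cdot\nabla f\,d\nu_i\,dt$. With (9), this yields
$$\|f-P^i_sf\|_{L^1(\nu_i)}\le c_0I_{\nu_i}(f),\qquad c_0=3s\Lambda .\tag{10}$$

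Let $\delta_i$ be the $\nu_i$-mass of the set where the inequality in (C2) fails, so that $\mathbb E\delta_i\le\delta$. For $0\le f\le1$, put $\mathcal E(t)=\int|\nabla P^i_tf|^2d\nu_i$. Bochner's formula and (9) give $\mathcal E(1)\le2\Lambda$ and
$$\mathcal E'(t)\le-2\mathcal E(t)/\Lambda+8\Lambda^2\delta_i\qquad(t\ge1).$$
Hence
$$\mathcal E(s)\le e_i:=4\Lambda^3(\delta+\delta_i).\tag{11}$$

**Step 2: connected cores.** We construct sets $C_0\supseteq C_1\supseteq\cdots$, with $C_i$ determined by $O_{\le i}$, such that $\operatorname{dev}_{C_i,\nu_i}\le2c_0I_{\nu_i}$. By (C4), $C_0$ can be the whole space.

Given $C_{i-1}$, let $\chi_i=\int(h_i^2+h_i^{-1})\,d\nu_{i-1}$. Take a Lipschitz $f$ with values in $[0,1]$, and put $g=P^i_sf$. By Cauchy–Schwarz and (11), $I_{\nu_{i-1}}(g)\le(\chi_ie_i)^{1/2}$. A second application of Cauchy–Schwarz gives
$$\operatorname{dev}_{C_{i-1},\nu_i}(g)\le\big(\chi_i\operatorname{dev}_{C_{i-1},\nu_{i-1}}(g)\big)^{1/2}\le(2c_0)^{1/2}\chi_i^{3/4}e_i^{1/4}=:d_i .$$
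By (10), $\operatorname{dev}_{C_{i-1},\nu_i}(f)\le c_0I_{\nu_i}(f)+d_i$. Lemma B.4 now supplies $C_i$. The objective defining $S^*$ is jointly Borel in the data and the set, so the measurable selection theorem makes this choice measurable.

**Step 3: the discarded mass.** Hölder's inequality gives $\mathbb Ed_i\le(2c_0)^{1/2}\Lambda^{3/4}(8\Lambda^3\delta)^{1/4}$. Since the $\nu_j$ are conditional laws of a single variable,
$$\mathbb E\nu_i(C_i^c)=\sum_{j\le i}P(\Theta\in C_{j-1}\setminus C_j)\le8\sum_{j\le i}\mathbb Ed_j .$$
Finally, every $f$ with $0\le f\le1$ satisfies
$$\|P^i_sf-\nu_i(f)\|_{L^1(\nu_i)}\le4c_0\sqrt{e_i}+2\nu_i(C_i^c).$$
Taking expectations proves the proposition. ∎

### B.4 Proof of Theorem 4

Let $\ell=\lceil C\log\Delta\rceil$ and $a=1/(8\sqrt\ell)$, where $C$ is chosen at the end. Here *polynomial* means at most $(\ell\Delta/(1-L))^{O(1)}$, with an exponent that does not depend on $C$. It suffices to sample $(\xi,Z_\Omega)$, since $X$ is a function of $\xi$.

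#### B.4.1 Reductions

**Smoothing.** Replace $G$ by its convolution with $\mathcal N(0,r_0^2I)$, shifted to vanish at the origin. This keeps the Lipschitz bound and changes $G$ by at most $2\beta'r_0\sqrt K$.

For a suitable inverse polynomial $r_0$, the law of $(\xi,Z,R)$ changes by at most $\alpha/10$ in total variation, and $Q$ changes by a constant factor. The error of an imputer changes by at most twice this distance.

The smoothed map has bounded derivatives of all positive orders, and its second derivatives are polynomially bounded. Its value and Jacobian are Gaussian averages of differences of $G$. Monte Carlo estimates them to any inverse polynomial accuracy, which suffices for (3) and for the selection weights.

**Truncation.** At the outer level, we condition $\xi$ on $|\xi|\le\sqrt K+\sqrt{2\ell}$. This removes probability at most $e^{-\ell}$. Inner samples are projected onto this ball.

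**Conditioning on a noisy copy.** Suppose that we observe
$$y=A_1\xi+G_1(\xi)+\eta\qquad\text{and}\qquad\theta=\xi+Sg,$$
where $g$ is an independent standard Gaussian and $S\succ0$. Assume that
$$\|A_1S\|\le a,\qquad \|S\|\operatorname{Lip}G_1\le a\gamma^2/40 .\tag{12}$$
Before truncation, $\xi$ given $\theta$ is Gaussian with covariance $(I+S^{-2})^{-1}\preceq S^2$. After standardizing it, Proposition 5 applies for every $\theta$. Part 1 samples $\operatorname{law}(\xi\mid\theta,y)$.

Put $J=I+S^{-2}+A_1^\top A_1$. Part 2 shows that, for a fixed smooth $f$,
$$\operatorname{Cov}(f(\xi)\mid\theta,y)\preceq(1+4\gamma)\sup_\xi\|\nabla f(\xi)J^{-1/2}\|^2\,I\tag{13}$$
except with probability $\delta=30Ke^{-\ell/2}/\gamma$. The constants here allow for truncation. Indeed, the ball has posterior mass at least $1-\gamma/4$ except with probability $4e^{-\ell}/\gamma$, and conditioning on it then inflates a covariance by at most $(1-\gamma/4)^{-1}$.

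**Overlap.** The outer state is $\Xi=(\xi,\Theta)$. In both cases we verify that
$$\mathbb E\int\frac{p_i(o\mid\Xi,O_{<i})^2}{p_i(o\mid\Xi',O_{<i})}\,do\le\frac\Lambda2 ,\tag{14}$$
where $\Xi$ and $\Xi'$ are independent draws from $\pi_{i-1}$. By joint convexity of $(p,q)\mapsto p^2/q$, this implies (C3) and $\mathbb E\int w_i^2\,d\pi_{i-1}\le\Lambda$.

Suppose that $O_i$ is conditionally Gaussian with fixed covariance and whitened mean $\mu(\Xi)$. Then the left side of (14) equals $\mathbb Ee^{|\mu(\Xi)-\mu(\Xi')|^2}$, which is at most $\mathbb Ee^{4|\mu(\Xi)|^2}$.

#### B.4.2 Data missing completely at random

Fix $\Gamma$, and write $y=Z_\Gamma/\tau=A_1\xi+G_1(\xi)+\eta_\Gamma$. Here $\operatorname{Lip}G_1\le\beta'/\tau$. Split $y$ into $N$ increments as in B.2.2. The first $i$ of them amount to an observation with $A_1$ and $G_1$ multiplied by $\sqrt{t}$, where $t=i/N$. Put
$$S_i^2=a^2\big(I+t(I+A_1^\top A_1)\big)^{-1}.$$

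Take independent $\zeta_i\sim\mathcal N(0,S_{i-1}^2-S_i^2)$ and $\zeta_*\sim\mathcal N(0,S_N^2)$, and define
$$\Theta=\xi+\zeta_1+\dots+\zeta_N+\zeta_* .$$
Let $O_i$ consist of the $i$-th increment of $y$ together with $\zeta_i$. The algorithm draws the $\zeta_i$ itself. Given $O_{\le i}$, the anchor is a known translate of $\theta_i=\xi+S_ig$, so its resolution improves along with that of the data.

Take $\gamma=a^2/32$. Then (12) holds at every stage if $\beta'\le\tau\gamma^2/40$, which is our hypothesis for small $c$. Moreover $J\succeq(1+a^2/2)S_i^{-2}$. Applying (13) to $f(\xi)=S_i^{-1}\xi$ gives, except with probability $\delta$,
$$-\nabla^2\log\nu_i(\Theta)=S_i^{-1}\big[I-\operatorname{Cov}(S_i^{-1}\xi\mid\Theta,O_{\le i})\big]S_i^{-1}\succeq\frac{a^2}{4}S_i^{-2}\succeq\frac14I .$$
This is (C2). The same identity gives (C1), because $\xi$ is bounded.

Given $\Xi$ and $O_{<i}$, the observation $O_i$ is Gaussian with fixed covariance. Its whitened mean satisfies
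$$|\mu|^2\le\frac{|A_1\xi+G_1(\xi)|^2+(1+\|A_1\|^2)\,|S_{i-1}^{-1}(\theta_{i-1}-\xi)|^2}{N}.$$
The vector $S_{i-1}^{-1}(\theta_{i-1}-\xi)$ is standard Gaussian, so a polynomial $N$ gives (14).

The law of $\xi$ given $O_{\le N}$ is its law given $Z_\Gamma$. We obtain $Z_\Omega$ by adding fresh noise to $X_\Omega$.

#### B.4.3 Data missing not at random

Now let $y=Z/\tau=A_1\xi+G_1(\xi)+\eta$ contain all $K$ coordinates. Put $s_0=a(1-L)\tau$, $S=s_0I$ and $\gamma=s_0^2/32$. Then (12) holds if $\beta'\le\gamma^2/40$, which is our hypothesis for small $c$. Define
$$\Theta=(\theta/s_0,\ y)=f(\xi)+(g,\eta),\qquad f(\xi)=\big(\xi/s_0,\ A_1\xi+G_1(\xi)\big).$$

Let $\bar A$ be the matrix of $\xi\mapsto(\xi/s_0,A_1\xi)$. Then $J=I+\bar A^\top\bar A$ and $\|J\|\le2s_0^{-2}$, so
$$\|\bar AJ^{-1/2}\|^2=1-1/\|J\|\le1-s_0^2/2 .$$
By (12), $\|\nabla G_1J^{-1/2}\|\le s_0^2/8$. Hence $\|\nabla fJ^{-1/2}\|\le1-s_0^2/8$. By (13), except with probability $\delta$,
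$$-\nabla^2\log\nu_0(\Theta)=I-\operatorname{Cov}(f(\xi)\mid\Theta)\succeq(s_0^2/8)I .$$

Reveal $R_1,\dots,R_K$ in order. Then reveal $N_1$ independent observations distributed as $\mathcal N(y_\Gamma/\sqrt{N_0},I)$, which the algorithm generates from its input. Each piece of data multiplies the density of $\Theta$ by a log-concave factor whose logarithm has a polynomially bounded Hessian. Hence (C1) and (C2) hold at every stage.

For an indicator, the integral in (14) is at most $1/\min_rP(R_k=r\mid\Xi',R_{<k})$, which has mean $O(Q)$. For the Gaussian observations, (14) holds once $N_0$ is a large enough polynomial.

The Gaussian observations are equivalent to $\tilde y=y_\Gamma+\sqrt{N_0/N_1}\,g'$, with $g'$ standard Gaussian. It remains to compare conditioning on $\tilde y$ with conditioning on $y_\Gamma$. Let $U=(\xi,y_\Omega)$, and let $\mathsf h$ denote differential entropy. Adding independent Gaussian noise increases entropy and decreases Fisher information. De Bruijn's identity therefore gives
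$$I(U;y_\Gamma\mid R,\tilde y)\le\mathsf h(\tilde y\mid U,R)-\mathsf h(y_\Gamma\mid U,R)\le\frac{N_0}{2N_1}\,\mathbb E|\nabla_y\log p(y,R\mid\xi)|^2 .$$
The expectation is at most $2K+2K^2Q^2$. By Pinsker's inequality, a polynomial $N_1$ brings the two conditional laws of $U$ within expected total variation $\alpha/10$.

#### B.4.4 Conclusion

In both cases, $\Theta$ is a polynomially Lipschitz function of a standard Gaussian conditioned on a convex set. Such a conditioned Gaussian satisfies the $L^1$ Poincaré inequality with an absolute constant (Bakry and Ledoux, 1996). This gives (C4).

Proposition 6 thus applies with polynomial $\Lambda$, $N$ and $s$. Its bound is $\delta_*=\operatorname{poly}\cdot e^{-\ell/8}$.

In round $i$ of Algorithm 1, collect $\Theta_1,\dots,\Theta_M$ from the Langevin diffusion of $\nu_{i-1}$ at intervals of length $s$. For each $k$, draw $\xi_k$ independently from its law given $\Theta_k$ and $O_{<i}$.

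First suppose that these steps are exact. The conditional mean of $w_i(\Xi_k)$ given $\Theta_k$ is $h_i(\Theta_k)$. Truncate $h_i$ at a level $T$, and apply Proposition 6 to $\min(h_i,T)/T$. This gives
$$\mathbb E|\bar w-1|\le\sqrt{\Lambda/M}+2\Lambda/T+T\sqrt{M^{-1}+\delta_*}\,.$$
The three terms come from the draws $\xi_k$, from the truncation, and from the correlations along the diffusion.

For the implementation, $\nabla\log\nu_{i-1}(\Theta)$ is an explicit term plus the conditional mean of a polynomially bounded function of $\xi$. We estimate it by averaging inner samples. When $\Theta\sim\nu_{i-1}$ and we average over the data, the input of the inner sampler has exactly its law under the model.

By part 1 of Proposition 5, the error of each $\xi_k$ and the MSE in (3) can therefore be made any inverse polynomial, up to an additive $\operatorname{poly}\cdot e^{-\ell/2}$.

Choose $T$, then $M$, then the simulation accuracies, all polynomial. Finally choose $C$ so large that the terms exponentially small in $\ell$ total less than $\alpha/10$. By Lemma B.1, the overall error is at most $\alpha$. ∎

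### B.5 Proof of Theorem 7

**The model.** Let $g:\{\pm1\}^n\to\{\pm1\}^n$, and put
$$\gamma=\frac1{100n^2},\qquad M=\lceil n/\beta^2\rceil,\qquad \delta=\frac{\gamma}{\sqrt{nM}} .$$
The hypotheses give $\tau\le\delta\le\beta/(100n^3)$.

Take $n^2$ parentless variables $z_{il}$, for $i,l\le n$. Define
$$b_i(z)=\prod_l\operatorname{sign}z_{il},\qquad \tilde g(z)=g(b(z))\,\min\Big\{1,\ \min_{i,l}|z_{il}|/\gamma\Big\}.$$
The map $\tilde g$ vanishes on the boundaries of the orthants, so it is $(\sqrt n/\gamma)$-Lipschitz. For $j\le n$ and $t\le M$, add a two-cycle
$$u_{jt}=\frac{\beta\delta}{2}\,\tilde g_j(z)\sin\frac{v_{jt}}{\delta}+\epsilon_{jt},\qquad v_{jt}=\frac L2u_{jt}+\epsilon'_{jt}.$$
This uses $n^2+2nM\le5n^2/\beta^2\le K$ variables. The remaining variables are isolated.

The linear part has norm $L/2$. The nonlinear part is $(\beta/2)$-Lipschitz in $v$, and, by the choice of $\delta$, also in $z$. Hence Assumption 1 holds. One evaluation of $F$ costs one evaluation of $g$.

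**The data reveal $g(b)$.** Let $\mathcal E$ be the event that all $|z_{il}|\ge\gamma$ and that, for each $i$, some $z_{il}$ is missing. For large $n$, $P(\mathcal E)\ge0.99$. On $\mathcal E$, we have $\tilde g_j(z)=g_j(b)=:g_j$.

Put $\mu=L\beta/4$. The phase $\phi=v_{jt}/\delta$ solves
$$\phi-\mu g_j\sin\phi=\big(\tfrac L2\epsilon_{jt}+\epsilon'_{jt}\big)/\delta .$$
The right side is Gaussian with standard deviation at least $1/\delta$. Modulo $2\pi$, it is therefore within total variation $O(\delta)$ of uniform. The left side is increasing in $\phi$ and commutes with shifts by $2\pi$. Changing variables gives
$$\mathbb E[\cos\phi\mid z]=\frac1{2\pi}\int_0^{2\pi}\cos\phi\,(1-\mu g_j\cos\phi)\,d\phi+O(\delta)=-\frac{\mu g_j}2+O(\delta).$$
Here $\delta=o(\mu)$. Measurement noise multiplies this mean by $e^{-\tau^2/(2\delta^2)}\ge e^{-1/2}$.

Let $\mathrm{Dec}_j$ be minus the sign of the sum of $\cos(Z_{v_{jt}}/\delta)$ over the recorded $v_{jt}$. By Hoeffding's inequality, on $\mathcal E$ it differs from $g_j$ with probability
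$$\exp\big(-\Omega((1-\rho)^2\mu^2M)\big)=e^{-\Omega(n)}.$$
Since $\tau\le\gamma/n$, measurement noise changes no sign of $z$ on $\mathcal E$, except with probability $o(1)$. Write $b(Z)$ for $b$ evaluated at the measured parentless variables. With probability at least $0.98$, the event $\mathcal E$ holds and
$$g(b(Z))=g(b(z))=\mathrm{Dec}.$$

**An imputer inverts $g$.** The joint laws of $(R,Z_\Gamma,\hat Z)$ and $(R,Z_\Gamma,Z)$ are within total variation $\frac12$, and $\mathrm{Dec}$ is a function of $(R,Z_\Gamma)$. Hence $g(b(\hat Z))=\mathrm{Dec}$ with probability at least $0.48$. It follows that
$$P\big(g(b(\hat Z))=g(b(z))\ \big|\ \mathcal E\big)\ge0.46 .$$

Given $\mathcal E$, each $b_i$ contains an unobserved uniform sign. Thus $b$ is uniform, and it is independent of $R$ and of the recorded parentless variables. The two-cycles depend on $z$ only through $g(b)$. A sample conditioned on $\mathcal E$ can therefore be generated from $g(b)$ alone.

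Running the imputer on this sample inverts $g$ at a uniform input with probability at least $0.46$. For a uniformly random permutation $g$, an algorithm making $T$ queries succeeds with probability at most $(T+1)/2^n$. Hence $T\ge2^n/3$.

If $g$ is instead a length-preserving one-way function, then $F$ is computable in polynomial time. When $K\le\operatorname{poly}(n)$, a polynomial-time imputer would invert $g$ in polynomial time, which is a contradiction. ∎
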